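\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\Ima}{\operatorname{Im}}

\begin{document}

\title{The critical time interval of the Feynman--Kac scheme\\ for pairs trading with a small weight on terminal wealth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Feynman--Kac scheme of Albosaily and Pergamenshchikov for optimal investment and consumption with an Ornstein--Uhlenbeck spread. The utility is a power $0<\gamma<1$, and the interest rate lies between zero and the rate of mean reversion. As the weight $\varpi$ of the terminal wealth tends to zero, we find the exact order of the longest horizon on which the scheme, started from zero, converges. This order is $\varpi^{1/(2(1-\gamma))}$, the square root of the one given by the known contraction argument. More precisely, for an explicit time $T_\varpi$ of this order and all small $\varpi$, the scheme converges super geometrically up to the horizon $\theta_0T_\varpi$, where $\theta_0>0$ is an absolute constant. From the horizon $7T_\varpi$ on, it tends to infinity doubly exponentially at every value of the spread, although the equation has a smooth solution on every horizon. We also give another initial function for which the scheme converges on an interval independent of $\varpi$.
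\end{abstract}

{\bf keywords} Feynman--Kac mapping, Picard iteration, Hamilton--Jacobi--Bellman equation, Ornstein--Uhlenbeck process, Spread market, Critical horizon, Blow-up.

\section{Introduction}\label{sec:In}

This paper concerns the computation of optimal investment and consumption strategies on an interval $[0,T]$ when the traded spread is an Ornstein--Uhlenbeck (OU) process. Albosaily and Pergamenshchikov \cite{AP}, following \cite{BP}, write the solution of the Hamilton--Jacobi--Bellman (HJB) equation as a fixed point of a Feynman--Kac (FK) mapping and approximate it by iterating this mapping from zero (see also \cite{AP2}). They state a super geometric rate of convergence on a small time interval. We ask how small this interval has to be.

The control problem itself needs no restriction on $T$. Kabanov and Kozhevnikov \cite{KK} solved it explicitly for every horizon by linearizing the HJB equation, as Wachter \cite{Wa} had done for a related complete market. Picard iterations with a globally Lipschitz nonlinearity need no restriction either. Hutzenthaler, Kruse and Nguyen \cite{HKN} proved that they converge at the rate $C^n/\sqrt{n!}$, and showed by a linear example that this rate is optimal. The FK mapping, however, is quadratic in the gradient. For such nonlinearities one usually keeps the iterates bounded by truncation, as in \cite{BTWZ}, or by finding an invariant ball. The ball argument of \cite{AP} works for horizons of order $\varpi^{1/(1-\gamma)}$, where $\varpi$ is the weight of the terminal wealth and $\gamma$ is the exponent of the utility. These results do not tell us where the scheme really stops converging.

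We prove that, as $\varpi\to0$, the critical horizon has the exact order $\varpi^{1/(2(1-\gamma))}$, and we determine its dependence on the other parameters up to an absolute factor. So the interval can be enlarged from the order $\varpi^{1/(1-\gamma)}$ to its square root, and no further. In particular, no condition on $T$ which is independent of $\varpi$ guarantees convergence.

The threshold comes from an interaction of the two nonlinear terms. For small $\varpi$ the consumption term makes the first iterates alternate between large and moderate values. The gradient term turns the maximum of a large iterate at zero spread into a well of the next iterate. The consumption term then turns this well into a narrower peak. In this way the curvature at zero is squared every two steps, and it obeys a polynomial recursion which contains no market parameter. We follow this recursion until the peak is steep enough to explode through the gradient term alone. That last stage is an iteration of lower bounds of the kind used in blow-up theory \cite{Fu,Jo}. Below the threshold we compare the scheme with a scalar iteration in shrinking complex strips, a device taken from the abstract Cauchy--Kovalevskaya theorem \cite{Ni}.

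Section~\ref{sec:Mm} describes the market and Section~\ref{sec:MP} collects the parameters. Section~\ref{sec:HJB} recalls the HJB equation and the scheme. The results are stated in Section~\ref{sec:Mr}. Section~\ref{sec:FK} contains general properties of the FK mapping, and Section~\ref{sec:AS} contains the two main estimates for the iterates. The theorems are proved in Section~\ref{sec:Pr}. The scalar iteration is studied in the Appendix.

\section{Market model}\label{sec:Mm}

Let $W$ be a standard Brownian motion. An investor holds $\alpha_t$ units of the spread $S$, consumes at the rate $c_t\ge0$ and keeps the rest of the wealth $X$ in a bond with interest rate $r$. Thus
\[
\mathrm{d}S_t=-\kappa S_t\dd t+\sigma\dd W_t,\qquad
\mathrm{d}X_t=(rX_t-\kappa_1\alpha_tS_t-c_t)\dd t+\sigma\alpha_t\dd W_t,
\]
where $\kappa_1=\kappa+r$. Among the strategies with nonnegative wealth the investor maximizes
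\begin{equation}\label{eq:J}
\E\Big(\int_0^Tc_t^\gamma\dd t+\varpi X_T^\gamma\Big).
\end{equation}
Throughout the paper
\[
0<\gamma<1,\qquad \sigma>0,\qquad \kappa>0,\qquad 0\le r\le\kappa .
\]
We call these four numbers the \emph{market parameters}. They are fixed, while the weight $\varpi>0$ varies.

\section{Main parameters}\label{sec:MP}

We write all functions in terms of the time to maturity $\tau$, so that they do not depend on $T$. Put
\[
\gamma_1=\frac{\sigma^2}{1-\gamma},\quad
\gamma_2=\frac{\gamma\kappa_1}{1-\gamma}+\kappa,\quad
\gamma_3=\frac{\gamma\kappa_1^2}{(1-\gamma)\sigma^2},\quad
\varpi_1=\varpi^{-1/(1-\gamma)},
\]
and
\[
\nu=\sqrt{\gamma_1\gamma_3}=\frac{\sqrt\gamma\,\kappa_1}{1-\gamma},\qquad
\omega_0=\sqrt{\gamma_2^2-\nu^2}=\sqrt{\frac{\kappa^2-\gamma r^2}{1-\gamma}} .
\]
The solution of $\dot g=\gamma_3-2\gamma_2g+\gamma_1g^2$, $g(0)=0$, increases to $(\gamma_2-\omega_0)/\gamma_1$. Therefore $g_1=\gamma_1g-\gamma_2\le-\omega_0$. We set
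\[
\mu(\tau)=\exp\int_0^\tau g_1(v)\dd v,\qquad
b(\tau)=\frac1{1-\gamma}\int_0^\tau\Big(\frac{\sigma^2g(v)}2+r\gamma\Big)\dd v .
\]
Our large parameter and our unit of time are
\begin{equation}\label{eq:M}
M=\sqrt{\frac{\varpi_1}{\nu}},\qquad
T_\varpi=\frac1{\nu M}
=\Big(\frac{1-\gamma}{\sqrt\gamma\,(\kappa+r)}\Big)^{1/2}\varpi^{\frac1{2(1-\gamma)}} .
\end{equation}

Next we define an absolute constant. Consider the Picard iterates of the scalar equation $\dot y=\me^{-y}$, $y(0)=0$:
\begin{equation}\label{eq:y}
y_0=0,\qquad y_{n+1}(v)=\int_0^v\me^{-y_n(z)}\dd z,\qquad a_k=\me^{-y_{2k}(\infty)} .
\end{equation}
By Lemma~\ref{lem:y}, $\me^{-k}\le a_k\le1$. Define polynomials by $A_{-1}=0$ and
\begin{equation}\label{eq:A}
B_k(t)=\int_0^tA_{k-1}^2(v)\dd v,\qquad
A_k(t)=a_k\int_0^t\big(v+B_k(v)\big)\dd v,\qquad k\ge0 .
\end{equation}
Their coefficients are nonnegative, and $A_k$ has degree $2^{k+2}-2$. Let
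\begin{equation}\label{eq:theta}
\theta^*=\inf\Big\{t>0:\ \liminf_{k\to\infty}2^{-k}\ln A_k(t)>0\Big\}.
\end{equation}
Lemma~\ref{lem:theta} shows that $1\le\theta^*<7$.

\section{Hamilton--Jacobi--Bellman equation}\label{sec:HJB}

If the value function of \eqref{eq:J} at wealth $X$ and spread $s$ is written as $\varpi X^\gamma\exp\{s^2g(\tau)/2+h(s,\tau)\}$, the HJB equation becomes (see \cite[(4.7)]{AP})
\begin{equation}\label{eq:HJB}
h_\tau=\frac{\sigma^2}2h_{ss}+sg_1h_s+\Psi_h,\qquad h(s,0)=0,
\end{equation}
where
\[
\Psi_h=\frac{\gamma_1}2h_s^2+\frac{\sigma^2g}2+r\gamma+(1-\gamma)\varpi_1G_h,\qquad
G_h=\exp\Big\{-\frac{s^2g/2+h}{1-\gamma}\Big\}.
\]
The optimal consumption rate is $\varpi_1G_hX$. In this notation the solution found in \cite[Lemmas 4.1 and 4.4]{KK} is given, for all $\tau\ge0$, by
\begin{equation}\label{eq:explicit}
\me^{h(s,\tau)/(1-\gamma)}=\me^{b(\tau)}
+\varpi_1\int_0^\tau\exp\Big\{b(v)-\frac{s^2(g(\tau)-g(v))}{2(1-\gamma)}\Big\}\dd v .
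\end{equation}
From now on $h$ denotes this function. It is smooth and nonnegative, and for every $T$ the norm
\[
\|h\|_T=\sup_{s\in\bbr,\ 0\le\tau\le T}\big(|h(s,\tau)|+|h_s(s,\tau)|\big)
\]
is finite. The FK mapping of \cite{AP} is
\begin{equation}\label{eq:FK}
\cL_\psi(s,\tau)=\int_0^\tau\E\,\Psi_\psi(\eta_v^{s,\tau},v)\dd v,\qquad
\eta_v^{s,\tau}\sim\mathcal N\Big(\frac{s\mu(\tau)}{\mu(v)},\ \sigma^2\!\int_v^\tau\frac{\mu^2(z)}{\mu^2(v)}\dd z\Big).
\end{equation}
By the It\^o formula, $h=\cL_h$. The scheme under study is
\begin{equation}\label{eq:scheme}
h_0=0,\qquad h_{n+1}=\cL_{h_n}.
\end{equation}
Every $h_n$ is nonnegative and has a finite norm $\|h_n\|_T$ for every $T$. We define the \emph{critical horizon} by
\[
T^*(\varpi)=\sup\big\{T\ge0:\ \|h-h_n\|_T\to0\big\}.
\]

\section{Main results}\label{sec:Mr}

We begin with convergence.

\begin{theorem}\label{th:conv}
There is an absolute constant $\theta_0>0$ with the following property. For any market parameters there is $\varpi_0>0$ such that, if $\varpi<\varpi_0$ and $T\le\theta_0T_\varpi$, then
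\begin{equation}\label{eq:rate}
\|h-h_n\|_T\le C^{n+1}/\sqrt{n!}\qquad\text{for all } n,
\end{equation}
where $C$ does not depend on $n$.
\end{theorem}

The next theorem shows that this horizon can be improved by at most an absolute factor.

\begin{theorem}\label{th:div}
Let $\theta>\theta^*$, for example $\theta=7$. For any market parameters there is $\varpi_0>0$ such that for every $\varpi<\varpi_0$ there exists $\chi>0$ with
\[
\liminf_{n\to\infty}2^{-n}\ln h_n(s,\tau)\ge\chi
\qquad\text{for all } s\in\bbr\text{ and all }\tau\ge\theta T_\varpi .
\]
\end{theorem}

\begin{corollary}\label{cor}
For any market parameters,
\[
0<\theta_0\le\liminf_{\varpi\to0}\frac{T^*(\varpi)}{T_\varpi}
\le\limsup_{\varpi\to0}\frac{T^*(\varpi)}{T_\varpi}\le\theta^*<7 .
\]
\end{corollary}

\begin{remark}
Theorems 5.3 and 5.4 of the preprint \cite{AP} assert the convergence of $h_n$ and of the corresponding strategies under a condition $T<T_0$ which does not involve $\varpi$. By Theorem~\ref{th:div}, for every fixed $T>0$ both assertions fail when $\varpi$ is small. The approximate initial consumption $\varpi_1G_{h_n}X$ then tends to zero at every spread, whereas the optimal one is positive. The gap is in the last inequality of the proof of \cite[Proposition 6.2]{AP}. It is a quadratic inequality for the radius of the invariant ball, and it is solvable only if $T\le\frac\pi{16}\varpi^{1/(1-\gamma)}$. This remark refers to \cite{AP} only, and not to the later article \cite{AP2}.
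\end{remark}

\begin{remark}
We do not prove that $T^*(\varpi)/T_\varpi$ has a limit. We expect that it does and that the limit is $\theta^*$.
\end{remark}

Finally, the interval shrinks only because $\varpi$ is small and the scheme starts from zero.

\begin{theorem}\label{th:repair}
{\rm (i)} If $\varpi\ge(\pi/(2\omega_0))^{1-\gamma}$, then \eqref{eq:rate} holds for every $T$, so $T^*(\varpi)=\infty$.

{\rm (ii)} Replace $h_0=0$ in \eqref{eq:scheme} by
\[
h_0(s,\tau)=(1-\gamma)\bigg[b(\tau)+\ln\Big(1+\varpi_1\!\int_0^\tau\!
\exp\Big\{-b(v)-\frac{s^2g(v)\mu^2(\tau)}{2(1-\gamma)\mu^2(v)}\Big\}\dd v\Big)\bigg].
\]
Then there is $T_1>0$, depending only on the market parameters, such that \eqref{eq:rate} holds for all $T\le T_1$ and all $\varpi>0$.

In both cases $C$ may depend on $T$ and $\varpi$.
\end{theorem}

\section{Properties of the Feynman--Kac mapping}\label{sec:FK}

Differentiating the Gaussian density in \eqref{eq:FK}, we get for bounded $F$
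\begin{equation}\label{eq:grad}
\partial_s\E F(\eta_v^{s,\tau})=\varrho(\tau,v)\,\E\big[F(\eta_v^{s,\tau})\,\xi\big],
\end{equation}
where $\xi\sim\mathcal N(0,1)$ is the standardization of $\eta_v^{s,\tau}$. Since $g_1\le-\omega_0$,
\begin{equation}\label{eq:varrho}
\sigma\varrho(\tau,v)=\Big(\int_v^\tau\frac{\mu^2(z)}{\mu^2(\tau)}\dd z\Big)^{-1/2}
\le\Big(\frac{2\omega_0}{\me^{2\omega_0(\tau-v)}-1}\Big)^{1/2}\le\frac1{\sqrt{\tau-v}} .
\end{equation}
The first proposition is the standard Lipschitz estimate (compare \cite{AP,HKN}). It reduces convergence to a bound on the gradients.

\begin{proposition}\label{pr:lip}
Let $h_0\ge0$, $\|h_0\|_T<\infty$ and $h_{n+1}=\cL_{h_n}$. If the derivatives $\partial_sh_n$ are bounded on $\bbr\times[0,T]$ uniformly in $n$, then \eqref{eq:rate} holds.
\end{proposition}

\begin{proof}
Put $\Delta_n(\tau)=\sup_s(|h-h_n|+|\partial_s(h-h_n)|)$. The functions $h$ and $h_n$ are nonnegative and have uniformly bounded gradients, so $|\Psi_h-\Psi_{h_n}|\le C\Delta_n$. By \eqref{eq:grad} and \eqref{eq:varrho},
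\[
\Delta_{n+1}(\tau)\le C\int_0^\tau(\tau-v)^{-1/2}\Delta_n(v)\dd v .
\]
By induction, $\Delta_n(\tau)\le\|h-h_0\|_T\,(C\sqrt{\pi\tau})^n/\Gamma(1+n/2)$, which gives \eqref{eq:rate}.
\end{proof}

In the rest of the paper $x$ and $t$ denote the rescaled variables
\begin{equation}\label{eq:change}
t=\nu M\int_0^\tau\mu^2(v)\dd v,\qquad x=\frac{\sqrt{\nu M}}\sigma\,\mu(\tau)s,\qquad
u_n(x,t)=\frac{h_n(s,\tau)}{1-\gamma}-b(\tau).
\end{equation}
The range of $t$ contains any given interval $[0,\theta]$ when $M$ is large. For functions of $(x,t)$, a prime means $\partial_x$ and a dot means $\partial_t$. Let $\varphi_t$ be the density of $\mathcal N(0,t)$, and put
\[
KF(x,t)=\int_0^t\!\!\int_\bbr\varphi_{t-v}(x-y)F(y,v)\dd y\dd v .
\]
Let $\tilde K$ be the same operator with $|\varphi'_{t-v}|$ in place of $\varphi_{t-v}$. Then
\begin{equation}\label{eq:K}
|(KF)'|\le\tilde K|F|,\qquad \tilde K1\le2\sqrt t .
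\end{equation}

\begin{proposition}\label{pr:scale}
The relation $h_{n+1}=\cL_{h_n}$ is equivalent to
\begin{equation}\label{eq:u}
u_{n+1}=K\Big[\frac12(u_n')^2+Mf\me^{-u_n}\Big],\qquad
f(x,t)=m(t)\exp\Big\{-\frac{p(t)x^2}{2M^2}\Big\},
\end{equation}
where $m=\mu^{-2}\me^{-b}$ and $p=M\gamma_1g/(\nu\mu^2)$. The function $p$ is increasing. There are $c,C>0$, depending only on the market parameters, such that
\begin{equation}\label{eq:coef}
|m-1|+|p/t-1|\le Ct/M,\qquad 0\le b\le t/M\qquad\text{for } 0<t\le cM .
\end{equation}
For the scheme \eqref{eq:scheme} we have $u_0=-b$ and $u_n\ge0$ for $n\ge1$.
\end{proposition}

\begin{proof}
Under \eqref{eq:change} the variable $\eta_v^{s,\tau}$ becomes a Gaussian variable with mean $x$ and variance $t(\tau)-t(v)$. Moreover, $\mathrm{d}t=\nu M\mu^2\dd\tau$ and, since $\varpi_1=\nu M^2$,
\[
\frac{\Psi_{h_n}}{1-\gamma}=\frac{\mathrm{d}b}{\mathrm{d}\tau}+\nu M\mu^2\Big[\frac12(u_n')^2+Mf\me^{-u_n}\Big].
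\]
This gives \eqref{eq:u}. The function $p$ increases because $g$ increases and $\mu$ decreases. As $\tau\to0$ we have $t/M=\nu\tau+O(\tau^2)$, $\gamma_1g=\nu^2\tau+O(\tau^2)$ and $b=(\sqrt\gamma\,r/\kappa_1)\nu\tau+O(\tau^2)$, and none of these functions depends on $M$. Since $\sqrt\gamma\,r/\kappa_1\le1/2$, we obtain \eqref{eq:coef}.
\end{proof}

If all derivatives in $x$ are dropped, the fixed point of \eqref{eq:u} becomes
\[
\ell=\ln(1+\Phi),\qquad \Phi(z,t)=M\int_0^tf(z,v)\dd v .
\]
Note that $\dot\ell=Mf\me^{-\ell}$. We shall need this function for complex $z=x+iy$.

\begin{proposition}\label{pr:ell}
Let $\varepsilon\le1/2$, and suppose that $|m-1|\le\varepsilon$ and $|p/t-1|\le\varepsilon$ on $(0,t_1]$. There are absolute constants $c_0,C>0$ such that, for $0<t\le t_1$, the function $\ell(\cdot,t)$ is holomorphic on the strip $|\Ima z|\le c_0M/\sqrt t$ and satisfies there
\[
|\ell'|\le C\sqrt t/M,\qquad |\ell''|\le Ct/M^2 .
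\]
On the real axis, $0\le t\dot\ell\le(1+\varepsilon)/(1-\varepsilon)$.
\end{proposition}

\begin{proof}
Let $v\le t$ and $\sqrt{2t}\,|y|\le M$. With $\alpha=\sqrt{p(v)}\,|x|/M$ and $\beta=\sqrt{p(v)}\,|y|/M\le1$,
\[
|f(z,v)-f(x,v)|\le2\me^{-\alpha^2/2}\big(\me^{\alpha\beta+\beta^2/2}-1\big)
\le C\beta\me^{-\alpha^2/4}\le C\frac{\sqrt t\,|y|}M\,\me^{-vx^2/(8M^2)} .
\]
Also
\[
\int_0^t\me^{-vx^2/(8M^2)}\dd v\le8\int_0^t\me^{-vx^2/M^2}\dd v\le\frac{16}M\,\Phi(x,t).
\]
Thus $|\Phi(z,t)-\Phi(x,t)|\le C\sqrt t\,|y|M^{-1}\Phi(x,t)$. For small $c_0$ it follows that $1+\Phi$ has positive real part on the strip $|y|\le2c_0M/\sqrt t$. There $\ell$ is holomorphic and $|\Ima\ell|\le\pi/2$. The interior derivative estimates for the harmonic function $\Ima\ell$ give the bounds on $\ell'$ and $\ell''$. Finally, $p$ is increasing, so $\Phi(x,t)\ge\frac{1-\varepsilon}{1+\varepsilon}Mtf(x,t)$. This gives the bound on $\dot\ell$.
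\end{proof}

We now show that one sufficiently steep iterate makes the whole sequence explode.

\begin{proposition}\label{pr:blow}
Fix $\theta_1\ge1$ and let $M$ be large, depending on $\theta_1$ and the market parameters. Consider the scheme \eqref{eq:scheme}. Suppose that for some $\theta\in[1,\theta_1]$ and some $n_0$ with $2^{n_0}\le M$,
\begin{equation}\label{eq:steep}
u_{n_0}'\ge M^{11}\qquad\text{on } [1,2]\times[\theta-1/M,\theta].
\end{equation}
Then there is $\chi>0$ such that $\liminf_n2^{-n}\ln u_n(x,t)\ge\chi$ for all $x\in\bbr$ and all $t>\theta$ in the range of \eqref{eq:change}.
\end{proposition}

\begin{proof}
\emph{Step 1: tails.} We work on $\bbr\times[0,\theta]$, with constants independent of $M$ and $n$. By \eqref{eq:coef}, $f\le2$ and $\me^{-u_n}\le2$. Put $w(x)=\me^{-x^2/M^6}$ and $\beta=1/(4\sqrt{\theta_1})$. Then $\tilde K\beta^2\le\beta/2$. The inequality $x^2\le\frac32y^2+3(x-y)^2$ gives
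\begin{equation}\label{eq:w}
w^{3/2}(y)\le w(x)\,w^{-3}(x-y),\qquad\text{so}\qquad Kw^{3/2}+\tilde Kw^{3/2}\le Cw .
\end{equation}
Similarly, $f(y,v)\le2\me^{-vx^2/(8M^2)}\me^{\theta_1(x-y)^2/(4M^2)}$. Using $\me^{-a}\le\min(1,a^{-1/2})$, we get
\[
\tilde K(Mf\me^{-u_n})\le CM\int_0^t\frac{\me^{-vx^2/(8M^2)}}{\sqrt{t-v}}\dd v\le CM\min\Big(1,\frac M{|x|}\Big).
\]
Separating the cases $|x|\ge M^3$ and $|x|<M^3$, we conclude that
\begin{equation}\label{eq:source}
\tilde K(Mf\me^{-u_n})\le\beta/2+CMw .
\end{equation}

Let $H_n$ be the least number not smaller than $M$ for which $|u_n'|\le\beta+H_nw$. Then $H_0=M$ and $\frac12(u_n')^2\le\beta^2+H_n^2w^2$. By \eqref{eq:u}, \eqref{eq:w} and \eqref{eq:source}, for some $C_1\ge1$,
\begin{equation}\label{eq:H}
H_{n+1}\le C_1H_n^2,\qquad u_{n+1}\le C(M+H_n^2w).
\end{equation}
So the sequence $2^{-n}\ln(C_1H_n)$ is nonincreasing. We denote its limit by $\chi\ge0$. In particular, $H_n\le(C_1M)^{2^n}$.

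\emph{Step 2: $\chi>0$.} Write $n=n_0+j$ and $D_j=2^jM^4$. Since $2^n\le2^jM$, we have $H_n^2w(D_j)\le1$. By \eqref{eq:H}, $u_{n+1}(D_{j+1},t)\le CM$. Put
\[
J_j=\inf\Big\{\int_{|x|\le D_j}(u_{n_0+j}')^2\dd x:\ \theta-\frac{2^{-j}}M\le t\le\theta\Big\}.
\]
By \eqref{eq:steep}, $J_0\ge M^{22}$.

Let $\theta-2^{-j-1}/M\le t\le\theta$. We have $u_{n+1}\ge\frac12K[(u_n')^2]$, and the heat kernel started in $[-D_j,D_j]$ keeps at least half of its mass in $[-D_{j+1},D_{j+1}]$. Hence the integral of $u_{n+1}(\cdot,t)$ over the latter interval is at least $2^{-j-3}J_j/M$, and its maximum there is at least $4^{-j}M^{-5}J_j/32$. If $J_j\ge4^jM^7$, this lower bound exceeds twice the value at $D_{j+1}$. The Cauchy--Schwarz inequality then gives, for large $M$,
\[
J_{j+1}\ge\frac{(4^{-j}M^{-5}J_j/64)^2}{2D_{j+1}}\ge32^{-j}M^{-15}J_j^2 .
\]
Thus $Z_j=32^{-j-1}M^{-15}J_j$ satisfies $Z_{j+1}\ge Z_j^2$ whenever $Z_j\ge1$. As $Z_0\ge\me$, we obtain $J_j\ge\exp(2^j)$ for all $j$. On the other hand, $J_j\le8D_jH_{n_0+j}^2$. Therefore $\chi\ge2^{-n_0-1}$.

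\emph{Step 3: explosion at every point.} Now $M$ is fixed and $n\to\infty$. Take $\delta>0$, put $w_n=\exp(-\delta2^n)$, and let $F_n=(u_n')^2\mathbf 1_{\{w\ge w_n\}}$ on $\bbr\times[0,\theta]$. Then
\[
\tfrac12(u_n')^2\le\beta^2+\big(H_n^2w_n^{1/2}+w_n^{-3/2}F_n\big)w^{3/2}.
\]
The kernel $|\varphi_t'(x)|\,w^{-3}(x)$ belongs to $L^{4/3}(\bbr\times[0,\theta])$, and $\|F_n\|_{L^4}\le CH_n^{3/2}\|F_n\|_{L^1}^{1/4}$. So \eqref{eq:w}, \eqref{eq:source} and the H\"older inequality yield
\[
H_{n+1}\le C\Big(M+H_n^2w_n^{1/2}+w_n^{-3/2}H_n^{3/2}\|F_n\|_{L^1}^{1/4}\Big).
\]
Since $\ln H_n=(\chi+o(1))2^n$ with $\chi>0$, the first two terms are $o(H_{n+1})$. Consequently
\[
\ln\|F_n\|_{L^1}\ge(2\chi-6\delta-o(1))\,2^n .
\]
Fix $x$ and $t>\theta$. For $(y,v)$ in the support of $F_n$ we have $y^2\le\delta M^62^n$. Hence $\varphi_{t-v}(x-y)\ge c\exp(-C\delta2^n)$, with $c,C$ independent of $n$ and $\delta$. It follows that
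\[
u_{n+1}(x,t)\ge\tfrac c2\exp(-C\delta2^n)\,\|F_n\|_{L^1}.
\]
Letting $n\to\infty$ and then $\delta\to0$ completes the proof.
\end{proof}

\section{Properties of the approximating sequence}\label{sec:AS}

In this section $u_n$ is the rescaled scheme \eqref{eq:scheme}. We first bound its gradients on an interval of $t$ which does not depend on $M$.

\begin{proposition}\label{pr:bound}
There is an absolute constant $\theta_0>0$ such that, for all large $M$, we have $|u_n'|\le1$ on $\bbr\times[0,\theta_0]$ for every $n$.
\end{proposition}

\begin{proof}
Let $\theta>0$ be small. By \eqref{eq:coef} we can take $M$ so large that $M\theta\ge1$ and that $|m-1|\le\theta$, $|p/t-1|\le\theta$ and $b\le t/M$ on $(0,\theta]$. In this proof $C$ is an absolute constant, and $o(1)$ is a quantity bounded by a function of $\theta$ alone which tends to zero with $\theta$.

We consider $t\le\theta$ and $z=x+iy$ with $|y|\le M$. The operator $K$ acts along each horizontal line. By induction and the Cauchy estimate, every $u_n$ is entire in $z$ and bounded on horizontal strips. Proposition~\ref{pr:ell} and the identity $\dot\ell=Mf\me^{-\ell}$ give
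\begin{equation}\label{eq:ellc}
|\ell(z,t)-\ell(x,t)|=o(1),\qquad |\dot\ell(z,t)|\le\frac{1+o(1)}t .
\end{equation}

\emph{Step 1: the comparison sequence.} Let $\lambda_n$ and $q<1$ be as in Lemma~\ref{lem:y}. We abbreviate $\lambda_n(\ell(z,t))$ to $\lambda_n$, and we put $\Lambda_k=\lambda_{2k}(\ell(x,t))$. By parts (i) and (iii) of that lemma, $\Lambda_k$ is nondecreasing in $t$, and
\begin{equation}\label{eq:Lambda}
|(\ln\Lambda_k)'|\le|\ell'|\le1,\qquad 1\le\Lambda_k\le2+2M\theta q^k .
\end{equation}
By part (v) and \eqref{eq:ellc},
\begin{equation}\label{eq:lamc}
|\lambda_{2k}|\le(1+o(1))\Lambda_k,\qquad
|\lambda_{2k+1}|\le\Lambda_k\me^{1-(1-o(1))\Lambda_k}\le2 .
\end{equation}
Put $Y_n=y_n(\Phi)$. Then
\begin{gather*}
\dot Y_{n+1}=\lambda_n\dot\ell=Mf\me^{-Y_n},\qquad Y_{n+1}'=\lambda_n\ell',\\
Y_{n+1}''=\lambda_n\big(\ell''+(1-\lambda_{n-1})(\ell')^2\big).
\end{gather*}
One of two consecutive indices is odd, so $|\lambda_n|+|\lambda_n\lambda_{n-1}|\le CM\theta$. By Proposition~\ref{pr:ell} and $1/M\le\theta$,
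\begin{equation}\label{eq:Y}
|Y_n'|\le C\theta\sqrt t,\qquad |Y_n''|\le C\theta^2t .
\end{equation}
Since $Y_{n+1}=K[\dot Y_{n+1}-\frac12Y_{n+1}'']$, the remainders $R_n=u_n-Y_n$ satisfy
\begin{equation}\label{eq:R}
R_{n+1}=KF_n,\qquad F_n=\lambda_n\dot\ell\,(\me^{-R_n}-1)+\tfrac12Y_{n+1}''+\tfrac12(u_n')^2 .
\end{equation}

\emph{Step 2: induction.} Put $\rho_0=M$ and $\rho_{n+1}=\rho_n-\frac12(1-q)Mq^{\lfloor n/2\rfloor}$. All $\rho_n$ are positive. We claim that on the strip $|y|\le\rho_{n+1}$
\begin{equation}\label{eq:claim}
|F_n|\le\tfrac32\,t\Lambda_k\quad\text{if } n=2k,\qquad
|F_n|\le\tfrac32\,t\quad\text{if } n=2k+1 .
\end{equation}
For $n=0$ we have $F_0=Mf(\me^b-1)+\frac12Y_1''$, so $|F_0|\le(1+o(1))t$.

Let $n\ge1$ and $k=\lfloor n/2\rfloor$, and assume the claim for $n-1$. For $v\le t$, \eqref{eq:Lambda} gives
\[
\E\Lambda_k(x+W_{t-v},v)\le\Lambda_k(x,t)\,\E\me^{|W_\theta|}\le\tfrac43\Lambda_k(x,t).
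\]
Hence on the strip $|y|\le\rho_n$
\begin{equation}\label{eq:Rn}
|R_n|\le t^2\quad\text{if } n=2k,\qquad |R_n|\le t^2\Lambda_k\quad\text{if } n=2k+1 .
\end{equation}
We bound $R_n'$ on $|y|\le\rho_{n+1}$ in one of two ways. If $M\theta q^k\ge1$, then $\Lambda_k\le4M\theta q^k$, and the Cauchy estimate gives $|R_n'|\le C\theta t^2$. If $M\theta q^k<1$, then $\Lambda_k\le4$ and $|F_{n-1}|\le6t$, and \eqref{eq:K} gives $|R_n'|\le12t^{3/2}$. In both cases, by \eqref{eq:Y},
\begin{equation}\label{eq:un}
|u_n'|\le C\theta\sqrt t\qquad\text{for } |y|\le\rho_{n+1}.
\end{equation}
So the last two terms of $F_n$ are bounded by $C\theta^2t$.

For the first term we use \eqref{eq:ellc}, \eqref{eq:lamc}, \eqref{eq:Rn} and $|\me^{-R}-1|\le|R|\me^{|R|}$. If $n=2k$, we get $|F_n|\le(1+o(1))\,t\Lambda_k$. If $n=2k+1$, we get
\[
|F_n|\le(1+o(1))\,t\,\Lambda_k^2\me^{1-(1-o(1))\Lambda_k}+C\theta^2t\le\Big(\frac4\me+o(1)\Big)t .
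\]
Since $4/\me<3/2$, there is an absolute $\theta=\theta_0$ for which \eqref{eq:claim} holds for all $n$. For small $\theta_0$ the proposition follows from \eqref{eq:un}.
\end{proof}

Now we show that beyond $\theta^*$ the iterates become steep near $x=0$.

\begin{proposition}\label{pr:focus}
Let $\theta_1>\theta^*$. For all large $M$ there are $\theta\in[1,\theta_1]$ and $n_0$ with $2^{n_0}\le C\ln^2M$ such that \eqref{eq:steep} holds. Here $C$ does not depend on $M$.
\end{proposition}

\begin{proof}
Put $L=\ln M$. Constants may depend on $\theta_1$ and on the market parameters, but not on $M$ or $n$. All inequalities are asserted for large $M$.

\emph{Step 1: the model curvatures.} Let $k_*$ be the least $k$ with $A_k(\theta_1)\ge M^{7/4}$. By \eqref{eq:theta}, $2^{k_*}\le CL$. Hence $a_k\ge\me^{-k_*}\ge L^{-2}$ for $k\le k_*$. Since $A_k(1)\le1$ by Lemma~\ref{lem:theta}, we can choose $\theta\in[1,\theta_1]$ with
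\[
A_{k_*}(\theta)=M^{7/4}.
\]
Put $n_*=2k_*+1$ and $n_0=n_*+4$. Then $2^{n_0}\le CL^2$, and so $L^{Cn_0}=M^{o(1)}$ for any fixed $C$. Define
\begin{gather*}
Q_{2k}=M^{-2}B_k,\qquad Q_{2k+1}=-M^{-1}A_k\qquad(0\le k\le k_*),\\
Q_{n+1}(t)=\int_0^tQ_n^2(v)\dd v\qquad(n_*\le n<n_0).
\end{gather*}
By \eqref{eq:A}, the last identity also holds for odd $n<n_*$. Let $\bar Q_n=|Q_n(\theta)|$ for $n\ge1$, and let $\bar Q_0=M^{-2}$.

All these polynomials have degree at most $CL$. A polynomial $P$ of degree $d$ with nonnegative coefficients satisfies $\theta P(\theta)/(d+1)\le\int_0^\theta P\le\theta P(\theta)$. Therefore
\begin{align}
L^{-2}\bar Q_n^2\le\bar Q_{n+1}&\le C\bar Q_n^2&&\text{if $n$ is odd or $n\ge n_*$},\label{eq:Qa}\\
\bar Q_{n+1}&\ge L^{-4}(M^{-1}+M\bar Q_n)&&\text{if $n<n_*$ is even}.\label{eq:Qb}
\end{align}
Also $\bar Q_{2k+1}\le\bar Q_{n_*}=M^{3/4}$ for $k\le k_*$. It follows that
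\begin{equation}\label{eq:Qc}
\begin{gathered}
\bar Q_{2k}\le L^4M^{-1/4},\qquad \bar Q_{2k-1}^2\le L^6M^{-1/4}\qquad(1\le k\le k_*),\\
\bar Q_n\ge L^{-10}M^{-2}\quad(n\le n_0),\qquad
\bar Q_{n_*+j}=M^{\frac34 2^j+o(1)}\quad(0\le j\le4).
\end{gathered}
\end{equation}

\emph{Step 2: localization.} On $\bbr\times[0,\theta]$ we have $f\le2$ and $\me^{-u_n}\le2$. So \eqref{eq:K} and \eqref{eq:u} give $|u_{n+1}|+|u_{n+1}'|\le C(\sup|u_n'|^2+M)$, and thus
\[
|u_n|+|u_n'|\le(CM)^{2^n}\le\me^{CL^3},\qquad n\le n_0 .
\]
Let $I_n=\{|x|\le L^3-nL^2\}$. For $n\le n_0$ this interval contains $[1,2]$. Suppose that $|F|\le\me^{CL^3}(1+x^2)$. By the Gaussian tail bound, the values of $F$ outside $I_n$ contribute at most $\me^{CL^3-cL^4}\le M^{-10}$ to $KF$ and to $(KF)'$ on $I_{n+1}\times[0,\theta]$. All integrands below satisfy this condition, so we estimate them only on $I_n$. The error $M^{-10}$ is smaller than every bound in which it occurs, and we absorb it into the constants.

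On $I_0\times[0,\theta]$ we have $f=1+O(M^{-1})$ and $p=t+O(M^{-1})$. We split $u_{n+1}=U_{n+1}+V_{n+1}$, where
\[
U_{n+1}=\tfrac12K[(u_n')^2],\qquad V_{n+1}=K[Mf\me^{-u_n}].
\]
Then
\begin{equation}\label{eq:V}
V_{n+1}'=-KN_n,\qquad N_n=f\me^{-u_n}\big(px/M+Mu_n'\big).
\end{equation}

\emph{Step 3: the initial layer.} Put $t_0=L^4/M$. Let $\xi_n$ and $\zeta_n$ be the suprema of $|u_n'|$ and of $|u_n-y_n(Mt)|$ over $I_n\times[0,t_0]$. Then $\xi_0=0$ and $\zeta_0\le M^{-1}$. From \eqref{eq:K}, \eqref{eq:V} and $y_{n+1}(Mt)=M\int_0^t\me^{-y_n(Mv)}\dd v$ we obtain
\[
\xi_{n+1}\le\xi_n^2+CL^4(L^7M^{-3}+\xi_n),\qquad
\zeta_{n+1}\le\xi_n^2+CL^4(M^{-1}+\zeta_n).
\]
By induction, $\xi_n\le L^{12n}M^{-3}$ and $\zeta_n\le L^{12n}M^{-1}$ for $n\le n_0$. In particular,
\begin{equation}\label{eq:layer}
|u_n'|\le M^{-5/2},\qquad |u_n-y_n(Mt)|\le M^{-1/2}\qquad\text{on } I_n\times[0,t_0].
\end{equation}

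\emph{Step 4: the main induction.} Put $\varepsilon_n=L^{10n}M^{-1/5}$, which tends to zero uniformly in $n\le n_0$. We prove that for $n\le n_0$ and $x\in I_n$
\begin{align}
|u_n'-xQ_n|&\le\varepsilon_n\bar Q_n&&\text{for } 0\le t\le\theta;\label{eq:P}\\
|u_n+\ln a_k|&\le M^{-1/5}&&\text{for } t_0\le t\le\theta,\text{ if } n=2k<n_*;\label{eq:E}\\
u_n&\ge L^2/2&&\text{for } t_0\le t\le\theta,\text{ if $n\le n_*$ is odd}.\label{eq:O}
\end{align}
For $n=0$ this holds because $u_0=-b$, $Q_0=0$ and $a_0=1$.

Assume it for some $n<n_0$. By \eqref{eq:P}, on $I_n$ we have $|u_n'|\le2L^3\bar Q_n$ and $|(u_n')^2-x^2Q_n^2|\le3L^3\varepsilon_n\bar Q_n^2$. Moreover, $\frac12(K[x^2Q_n^2])'=x\int_0^tQ_n^2$. So on $I_{n+1}$
\begin{equation}\label{eq:U}
0\le U_{n+1}\le CL^6\bar Q_n^2,\qquad
\Big|U_{n+1}'-x\int_0^tQ_n^2\dd v\Big|\le CL^3\varepsilon_n\bar Q_n^2 .
\end{equation}
There are three cases.

\emph{Case $n=2k<n_*$.} By \eqref{eq:layer}, \eqref{eq:E} and $y_{2k}\le-\ln a_k$, we have $f\me^{-u_n}\ge\frac34a_k$ on $I_n\times[0,\theta]$. Hence $u_{n+1}\ge\frac12a_kMt$ on $I_{n+1}$, which gives \eqref{eq:O} for $n+1$.

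Next we compare $N_n$ with
\[
-x\dot Q_{n+1}=a_kx\,(t/M+MQ_n).
\]
On $I_n$ both functions are bounded by $CL^3(M^{-1}+M\bar Q_n)$. For $t\ge t_0$ they differ by at most $C\varepsilon_n$ times this quantity, by \eqref{eq:P} and \eqref{eq:E}. The remaining time interval has length $t_0\le\varepsilon_n$. Since $K[x\dot Q_{n+1}]=xQ_{n+1}$, it follows from \eqref{eq:Qb} and \eqref{eq:V} that
\[
|V_{n+1}'-xQ_{n+1}|\le CL^7\varepsilon_n\bar Q_{n+1}.
\]
Here $\bar Q_n\le1$, so \eqref{eq:U} and \eqref{eq:Qb} give $|U_{n+1}'|\le CL^3\bar Q_n\le CL^7M^{-1}\bar Q_{n+1}$. This proves \eqref{eq:P} for $n+1$.

\emph{Case $n=2k+1<n_*$.} By \eqref{eq:O} and \eqref{eq:P}, the times after $t_0$ contribute $O(M^{-10})$ to $V_{n+1}$ and to $V_{n+1}'$. For the times before $t_0$ we use \eqref{eq:layer}. This gives
\[
|V_{n+1}'|\le CL^4M^{-5/2}\le\varepsilon_n\bar Q_{n+1},
\]
where the last inequality comes from \eqref{eq:Qc}. Together with \eqref{eq:U} and \eqref{eq:Qa}, it proves \eqref{eq:P} for $n+1$.

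In the same way, $V_{n+1}=y_{n+1}(L^4)+O(L^4M^{-1/2})$ for $t\ge t_0$. By Lemma~\ref{lem:y}(iv),
\[
0\le-\ln a_{k+1}-y_{n+1}(L^4)\le\int_{L^4}^\infty\me^{-a_kv}\dd v\le L^2\me^{-L^2}.
\]
Finally, $0\le U_{n+1}\le CL^{12}M^{-1/4}$ by \eqref{eq:U} and \eqref{eq:Qc}. This proves \eqref{eq:E} for $n+1$.

\emph{Case $n_*\le n<n_0$.} By \eqref{eq:K}, $|V_{n+1}'|\le CM$. By \eqref{eq:Qc}, $\bar Q_{n+1}\ge M^{3/2-o(1)}$. So $|V_{n+1}'|\le\varepsilon_n\bar Q_{n+1}$, and \eqref{eq:P} for $n+1$ follows from \eqref{eq:U} and \eqref{eq:Qa}.

\emph{Step 5: conclusion.} For $\theta-1/M\le t\le\theta$ we have
\[
Q_{n_0}(t)\ge(1-1/M)^{CL}\,\bar Q_{n_0}\ge\tfrac34\bar Q_{n_0}.
\]
For such $t$ and $1\le x\le2$, \eqref{eq:P} and \eqref{eq:Qc} give $u_{n_0}'\ge\frac12\bar Q_{n_0}=M^{12+o(1)}$. This implies \eqref{eq:steep}.
\end{proof}

\section{Proofs}\label{sec:Pr}

\subsection{Proof of Theorem~\ref{th:conv}}

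By \eqref{eq:M}, $M\to\infty$ as $\varpi\to0$. Since $\mu\le1$, we have $t\le\tau/T_\varpi$ in \eqref{eq:change}. So for small $\varpi$ Proposition~\ref{pr:bound} bounds $\partial_sh_n$ on $\bbr\times[0,\theta_0T_\varpi]$ uniformly in $n$. Proposition~\ref{pr:lip} gives \eqref{eq:rate}. \qed

\subsection{Proof of Theorem~\ref{th:div} and Corollary~\ref{cor}}

Choose $\theta_1\in(\theta^*,\theta)$. The value of $t$ which corresponds to $\tau=\theta T_\varpi$ tends to $\theta$ as $\varpi\to0$. So for small $\varpi$ every $\tau\ge\theta T_\varpi$ corresponds to some $t>\theta_1$. Proposition~\ref{pr:focus} verifies the hypothesis of Proposition~\ref{pr:blow}. Since $h_n\ge(1-\gamma)u_n$, the theorem follows. The corollary combines Theorems~\ref{th:conv} and~\ref{th:div} with Lemma~\ref{lem:theta}. \qed

\subsection{Proof of Theorem~\ref{th:repair}}

(i) Put $\xi_n=\sigma(1-\gamma)^{-1}\sup_{s,\tau}|\partial_sh_n|$ and $\bar\xi=\sqrt{4\omega_0/\pi}$. The assumption says that $\varpi_1\le\bar\xi^2/2$. Up to a function of $\tau$ alone, $\Psi_{h_n}/(1-\gamma)$ takes its values in $[0,\xi_n^2/2+\varpi_1]$. If $0\le F\le1$, the expectation on the right of \eqref{eq:grad} is at most $1/\sqrt{2\pi}$ in absolute value. By \eqref{eq:varrho}, $\int_0^\tau\sigma\varrho(\tau,v)\dd v\le\pi/\sqrt{2\omega_0}$. Therefore
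\[
\xi_{n+1}\le(\xi_n^2/2+\varpi_1)/\bar\xi .
\]
By induction $\xi_n\le\bar\xi$ for all $n$, and Proposition~\ref{pr:lip} applies for every $T$.

(ii) In the variables \eqref{eq:change} the new initial function is $u_0=\ell$. Put $R_n=u_n-\ell$. As in \eqref{eq:R},
\[
R_{n+1}=KF_n,\qquad F_n=\dot\ell\,(\me^{-R_n}-1)+\tfrac12\ell''+\tfrac12(\ell'+R_n')^2 .
\]
Let $x$ be real and $t\le\delta M$. By \eqref{eq:coef}, for small $\delta$ depending only on the market parameters, Proposition~\ref{pr:ell} applies with $\varepsilon=1/9$ for every $M>0$. So $0\le\dot\ell\le5/(4t)$. Also, if $|R_n'|\le\sqrt t/M$, the last two terms of $F_n$ together are bounded by $C_2t/M^2$ with an absolute constant $C_2$.

We claim that $|F_n|\le4C_2t/M^2$ for all $n$. This holds for $n=0$ because $R_0=0$. If it holds for $n-1$ and $\delta$ is small, then
\[
|R_n|\le\frac{2C_2t^2}{M^2}\le\frac16,\qquad |R_n'|\le\frac{8C_2t^{3/2}}{M^2}\le\frac{\sqrt t}M .
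\]
Hence $|\me^{-R_n}-1|\le\frac65|R_n|$ and $|F_n|\le(3C_2+C_2)t/M^2$. Thus the gradients are bounded uniformly in $n$ for $t\le\delta M$, and so for $\tau\le T_1=\delta/\nu$. Proposition~\ref{pr:lip} completes the proof. \qed

\section{Appendix}

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{The scalar iteration}

The functions $y_n$ in \eqref{eq:y} are entire. Put
\[
\lambda_n(l)=\exp\{l-y_n(\me^l-1)\}\quad(n\ge0),\qquad \lambda_{-1}=0 .
\]
In this subsection a prime means $\mathrm{d}/\mathrm{d}l$. The derivative of $y_n(\me^l-1)$ is $\lambda_{n-1}(l)$, so
\begin{equation}\label{eq:lam}
(\ln\lambda_n)'=1-\lambda_{n-1},\qquad \lambda_n(0)=1\qquad(n\ge0).
\end{equation}

\begin{lemma}\label{lem:y}
Let $q=\sqrt{\me}/2$, $k\ge0$ and $l\ge0$. Then:
\begin{itemize}
\item[\rm(i)] $\lambda_{2k+1}(l)\le1\le\lambda_{2k}(l)$ and $0\le(\ln\lambda_{2k})'(l)\le1$;
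\item[\rm(ii)] $\lambda_{2k+1}(l)\le\lambda_{2k}(l)\,\me^{1-\lambda_{2k}(l)}$;
\item[\rm(iii)] $\lambda_{2k}^2(l)\le1+q^{2k}\me^{2l}$;
\item[\rm(iv)] $\me^{-k}\le a_k\le1$, and $y_{2k+1}(v)\ge a_kv$ for $v\ge0$;
\item[\rm(v)] if $\zeta\in\mathbb C$, $|\zeta-l|\le\delta\le1/6$ and $\Lambda=\lambda_{2k}(l)$, then
\[
|\lambda_{2k}(\zeta)|\le\me^{3\delta}\Lambda,\qquad
|\lambda_{2k+1}(\zeta)|\le\Lambda\me^{1-(1-3\delta)\Lambda}\le2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:lam} by induction. For (ii), integrate from $0$ to $l$ the inequality
\[
(\lambda_{2k}-1-\ln\lambda_{2k})'=(\lambda_{2k}-1)(\ln\lambda_{2k})'\le\lambda_{2k}-1=-(\ln\lambda_{2k+1})' .
\]

Part (iii) holds for $k=0$ because $\lambda_0=\me^l$. Assume it for $k$, and put $w=q^{2k}\me^{2l}/4$. Then $\lambda_{2k}-1\le2w$, so $-\ln\lambda_{2k+1}\le w$ and $1-\lambda_{2k+1}\le\min(1,w)$. Since $\mathrm{d}w/w=2\dd l$,
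\[
2\ln\lambda_{2k+2}\le\int_0^w\min(1,v)\frac{\mathrm{d}v}v .
\]
The right side equals $w$ for $w\le1$ and $1+\ln w$ for $w\ge1$. In both cases $\lambda_{2k+2}^2\le1+\me w=1+q^{2k+2}\me^{2l}$.

For (iv), note that $a_0=1$ and $a_k\le1$. The derivative of $y_{2k+1}$ is $\me^{-y_{2k}}\ge a_k$, so $y_{2k+1}(v)\ge a_kv$. By (i), also $y_{2k+1}(v)\ge\ln(1+v)$. Suppose that $a_k>0$, and put $v_k=1/a_k-1$. Then
\[
y_{2k+2}(\infty)\le\int_0^{v_k}\frac{\mathrm{d}v}{1+v}+\int_{v_k}^\infty a_k\me^{-a_k(v-v_k)}\dd v=1-\ln a_k .
\]
Thus $a_{k+1}\ge a_k/\me$.

We prove (v) by induction on $k$, on the whole disc $|\zeta-l|\le\delta$. There $|\lambda_{2k-1}|\le2$, so $|(\ln\lambda_{2k})'|\le3$. This gives the first bound. Then $|(\ln\lambda_{2k+1})'|\le1+\me^{1/2}\Lambda\le3\Lambda$, and (ii) gives the second bound. The last one holds because $\Lambda\me^{1-\Lambda/2}\le2$.
\end{proof}

\subsection{Bounds for the constant $\theta^*$}

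\begin{lemma}\label{lem:theta}
We have $A_k(1)\le1$ for all $k$, and $1\le\theta^*<7$.
\end{lemma}

\begin{proof}
By \eqref{eq:A}, $A_k(1)\le(1+A_{k-1}^2(1))/2$. So $A_k(1)\le1$ for all $k$, and $\theta^*\ge1$.

Let $c_kt^{d_k}$ be the leading term of $A_k$, where $d_k=2^{k+2}-2$. Then $c_k=a_kc_{k-1}^2/(d_k(d_k-1))$, with the convention $c_{-1}=1$. Since $a_k\ge\me^{-k}$,
\[
2^{-k-2}\ln c_k\ge-\Sigma,\qquad \Sigma=\sum_{j\ge0}2^{-j-2}\big(j+\ln(d_j(d_j-1))\big).
\]
As $A_k(t)\ge c_kt^{d_k}$, we get $\theta^*\le\me^\Sigma$. The products $d_j(d_j-1)$ equal $2$, $30$ and $182$ for $j=0,1,2$, and they never exceed $4^{j+2}$. Therefore
\[
\Sigma\le\frac12+\ln8-\frac14\ln\frac{16}2-\frac18\ln\frac{64}{30}-\frac1{16}\ln\frac{256}{182}<1.944<\ln7 .\qedhere
\]
\end{proof}

\end{document}
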